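# A Turing-Complete Variant of the Two-State Lower Bound for Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amortila, Jiang and Xie (2020) reduced the hardness of batch reinforcement learning (RL) with linear features to a two-state discounted example, and asked whether the finite-horizon and discounted settings differ fundamentally. We answer by fixing the dynamics, features and data distribution, and varying only the horizon. As $\gamma\to1$, the discounted sample complexity is either infinite or polynomial in $1/(1-\gamma)$. For policy evaluation, the finite-horizon growth rate is determined exactly by the discounted problem at complex discount factors. With two actions, no such description exists. Copies of the two-state example can run any counter machine, whose output sets the logarithm of the finite-horizon sample complexity, while $O(1/\varepsilon^2)$ samples suffice at every discount factor. Consequently, rates between polynomial and exponential occur, their exponents are exactly the limit-computable reals, and polynomial learnability is undecidable.

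&nbsp;

Linear realizability and good feature coverage do not make batch RL tractable. Wang, Foster and Kakade (2020) proved a lower bound exponential in the horizon $H$. Amortila, Jiang and Xie (2020) then gave a discounted example in which no amount of data suffices: a state $s_A$ with feature $\gamma$ leads to an absorbing state $s_B$ with feature $1$, and only $s_A$ is sampled. They asked whether these two bounds are one phenomenon, as the usual translation $H\approx1/(1-\gamma)$ suggests.

Worst-case bounds, including those of Zanette (2021) and Weisz et al. (2021), may use a different environment for each horizon. We compare the two settings on the same environment, over all estimators, and find the following.

| Setting | Growth of the minimax sample complexity | Polynomial or not? |
|---|---|---|
| Discounted, $\gamma\to1$ | infinite, or $\Theta((1-\gamma)^{-2j})$ for an integer $j\le 2d$ | decidable |
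| Finite horizon, evaluation | $r^{-2H}$ up to polynomial factors, where $r$ is read off the discounted problem | decidable |
| Finite horizon, two actions | $4^{W(H)}$ up to polynomial factors can be attained for the output $W$ of any counter machine | undecidable |

The last row is our main result. It also limits the search for the right notion of coverage under realizability. For evaluation, Perdomo et al. (2023) characterize linear estimators by spectral conditions, and Jia et al. (2024), Amortila et al. (2026) and Li and Jiang (2026) identify coverage parameters. For finite-horizon control, we show that no checkable condition is necessary and sufficient for polynomial sample complexity.

Encoding counter machines in piecewise linear dynamics is a known idea (Blondel et al., 2001). Stability questions for switched linear systems are undecidable (Blondel and Tsitsiklis, 2000), and such systems have been used to analyze linear Q-learning (Lee and Lim, 2026). Here the simulation must also survive an adversarial statistical error at every step, and must give matching upper and lower bounds. The undecidability results of Ben-David et al. (2019) and Hanneke and Yang (2023) concern infinite classes and set theory, whereas our problems are finite tables of rational numbers.

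**Setup.** A *problem* consists of finite state and action sets, a known transition kernel $P$, an initial state $s_0$, features $\varphi(s,a)\in\mathbb R^d$ with $\|\varphi\|_2\le1$, and a data distribution $\mu$ with $\mathbb E_\mu[\varphi\varphi^\top]\succ0$. All these numbers are rational, as is the accuracy $\varepsilon>0$. Only the rewards are unknown, as in the two original lower bounds. Mean rewards lie in $[-1,1]$ and observed rewards in $[-2,2]$.

In the discounted setting, a mean reward $R$ is *realizable* if $Q^\star=\langle\varphi,\theta\rangle$ for some $\theta$, and the learner receives $n$ independent samples from $\mu$. In the finite-horizon setting, rewards may depend on the step, as in Wang et al. (2020). They are realizable if $Q_h^\star=\langle\varphi,\theta_h\rangle$ for all $h\le H$, and the learner receives $n$ samples per step.

Let $J$ be the optimal value of $s_0$. We write $N_\gamma$ and $N_H$ for the least $n\ge1$ at which some estimator is within $\varepsilon$ of $J$ with probability at least $3/4$, for all realizable rewards.

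By the Bellman equation, the realizable rewards are exactly the $[-1,1]$-valued functions of the form
$$R_h(s,a)=\langle\varphi(s,a),\theta_h\rangle-\mathbb E_{s'\sim P(s,a)}\max_{a'}\langle\varphi(s',a'),\theta_{h+1}\rangle,\qquad\theta_{H+1}=0.\tag{1}$$
In the discounted setting, $(\theta_h,\theta_{h+1})$ is replaced by $(\theta,\gamma\theta)$.

We use a modulus of continuity in the sense of Donoho and Liu (1991). Let $\|R-R'\|$ be the largest difference over the support of $\mu$ and over all steps. In either setting, put
$$\omega=\inf\{\|R-R'\| : R,R'\text{ realizable},\ |J-J'|>2\varepsilon\},$$
with $\omega=2$ if there is no such pair.

An estimator distinguishes any such pair with probability $3/4$, so by Pinsker's inequality the two datasets have KL divergence at least $1/2$. With $\pm2$-valued rewards, this divergence is at most $nH\|R-R'\|^2/3$, without the factor $H$ in the discounted case.

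Conversely, estimate every mean reward on the support of $\mu$ to within $\omega/3$. Any two realizable rewards this close to the estimates have values within $2\varepsilon$ of each other. The midpoint of the range of these values is therefore $\varepsilon$-accurate. Chernoff bounds and a union bound give:

**Lemma 1.** *For a constant $C_\mu$ polynomial in the inverse of the smallest nonzero mass of $\mu$,*
$$\frac1{\omega_\gamma^2}\le N_\gamma\le\frac{C_\mu}{\omega_\gamma^2},\qquad\frac1{H\omega_H^2}\le N_H\le\frac{C_\mu\log(2H)}{\omega_H^2}.$$

For $\Delta_h=\theta_h-\theta_h'$, feature coverage and (1) give $\|\Delta_h\|\le C(\|R-R'\|+\|\Delta_{h+1}\|)$. So $N_H$ is always finite, and at most exponential in $H$.

**The discounted setting.** As in Blackwell (1962), the key is that the relevant quantities are rational in $\gamma$. Fix two deterministic policies, and restrict $\theta$ and $\theta'$ to the cones on which these policies are respectively greedy. There $R,R',J,J'$ are linear in $(\theta,\theta')$. The further conditions
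$$|R|,|R'|\le1\text{ everywhere},\qquad\|R-R'\|\le\eta\le2,\qquad J-J'\ge2\varepsilon$$
define a polytope in the $2d+1$ variables $(\theta,\theta',\eta)$. It is bounded because $|Q^\star|\le1/(1-\gamma)$ and the features span $\mathbb R^d$.

Discard the polytope if no vertex has $J-J'>2\varepsilon$. By convexity, $\omega_\gamma$ is the least $\eta$ at a vertex of a remaining polytope, or $2$ if none remains.

The coefficients of $\theta$ and $\theta'$ are affine in $\gamma$. The coefficients of $\eta$ and the right-hand sides are constant. By Cramer's rule, $\eta$ at a candidate vertex is a ratio of polynomials in $\gamma$ of degree at most $2d$. The signs of finitely many computable polynomials in $\gamma$ decide which candidates are vertices, which polytopes remain, and which vertex is best.

Thus $\omega_\gamma$ is a bounded, computable, piecewise rational function. On its last piece it is either identically zero or $\Theta((1-\gamma)^j)$ with $0\le j\le2d$.

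**Proposition 2.** *For every problem and $\varepsilon$, either $N_\gamma=\infty$ for all $\gamma$ close to $1$, or $N_\gamma=\Theta((1-\gamma)^{-2j})$ as $\gamma\to1$ for an integer $0\le j\le2d$. An algorithm can decide which case holds and compute $j$.*

**One direction of the translation always holds.** Given a discounted instance with parameter $\theta$, set $\theta_h=\gamma^{h-1}\theta$. Then (1) gives $R_h=\gamma^{h-1}R$ for $h<H$ and $R_H=\gamma^{H-1}Q^\star$, and $J$ is unchanged. This is the exponentially small final reward of Wang et al. (2020). The rewards are in range when $\gamma^{H-1}\le1-\gamma$, so
$$\omega_H\le\max\Big\{\omega_\gamma,\ \frac{2\gamma^{H-1}}{1-\gamma}\Big\}.$$
For other $H$ this inequality is trivial. If $1/\omega_H$ grows polynomially, choosing $H$ to be a large multiple of $\frac1{1-\gamma}\log\frac2{1-\gamma}$ forces $\omega_\gamma\ge\omega_H$. Lemma 1 now gives:

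**Proposition 3.** *If $N_\gamma=\infty$ for some $\gamma$, then $N_H=\Omega(\gamma^{-2H}/H)$. If $N_H=O(H^c)$, then $N_\gamma=\tilde O((1-\gamma)^{-c-1})$.*

**Policy evaluation and complex discount factors.** Suppose every state has one action. Let the rows of $\Phi$ be the features of the sampled states, let the rows of $\Psi$ be their expected next features, and put $\varphi_0=\varphi(s_0)$. Coverage says that $\Phi$ is injective.

For $z\in\mathbb C$, let $\kappa(z)\in[0,\infty]$ be the least constant such that
$$|\varphi_0^\top v|\le\kappa(z)\,\|(\Phi-z\Psi)v\|\qquad\text{for all }v\in\mathbb C^d.$$
So $\kappa(\gamma)$ is the factor by which the discounted problem amplifies reward errors. It is infinite in the two-state example. Let $r$ be the supremum of all $t\le1$ such that $\kappa$ is bounded on $|z|\le t$.

We use a classical reduction of matrix pencils (Wong, 1974). Let $U$ be the largest subspace of $\mathbb C^d$ with $\Psi U\subseteq\Phi U$, which exists because this property is preserved under sums. Define $M:U\to U$ by $\Phi M=\Psi|_U$. Let $\rho$ be the largest modulus of an eigenvalue of $M$ on whose generalized eigenspace $\varphi_0^\top$ does not vanish, or $0$ if there is none.

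For every $z$, the map $\mathbb C^d/U\to\mathbb C^{|\operatorname{supp}\mu|}/\Phi U$ induced by $\Phi-z\Psi$ is injective. At $z=0$ this holds because $\Phi$ is injective. For $z\ne0$, if $(\Phi-z\Psi)v\in\Phi U$, then $\Psi v\in\Phi(U+\mathbb Cv)$, and so $v\in U$ by maximality. The maximal minors of the induced map therefore have no common root. By Bézout's identity, it has a left inverse that is polynomial in $z$.

Write $v=u+u'$, with $u\in U$ and $u'$ in a fixed complement, and let $e=(\Phi-z\Psi)v$. We have shown that $u'=L_1(z)e$ for a polynomial matrix $L_1$. Since $\Phi(I-zM)u=e-(\Phi-z\Psi)u'$, we also have $(I-zM)u=L_2(z)e$ for a polynomial matrix $L_2$ with range in $U$. Hence
$$\ell(z)=\varphi_0^\top L_1(z)+\sum_{t\ge0}z^t\varphi_0^\top M^tL_2(z)\qquad\text{satisfies}\qquad\ell(z)(\Phi-z\Psi)=\varphi_0^\top\tag{2}$$
for $|z|<1/\rho$. Three facts follow.

- **The radius is $r=\min\{1,1/\rho\}$.** By (2), $\kappa$ is locally bounded on $|z|<1/\rho$. Restricting $v$ to $U$ gives $\kappa(z)\ge\|\varphi_0^\top(I-zM)^{-1}\|/\|\Phi\|$. When $\rho>0$, the right side has a pole on $|z|=1/\rho$.

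- **Upper bound.** The Taylor coefficients of $\ell$ satisfy $\|\ell_t\|\le C(t+1)^dr^{-t}$. By (2), $\ell_0\Phi=\varphi_0^\top$ and $\ell_t\Phi=\ell_{t-1}\Psi$. On the data, $R_h=\Phi\theta_h-\Psi\theta_{h+1}$, so telescoping gives $J=\sum_{h=1}^H\ell_{h-1}R_h$. Thus $\omega_H=\Omega(\varepsilon r^H/H^{d+1})$.

- **Lower bound.** Suppose $\rho>1$. Choose a generalized eigenvector $v$ with $\varphi_0^\top v=1$ whose eigenvalue has modulus $\rho$. Set $\theta_h=3\varepsilon\operatorname{Re}(M^{1-h}v)$, inverting $M$ on that generalized eigenspace. Then $\|\theta_h\|=O(\varepsilon h^dr^h)$, so the rewards (1) are in range for small $\varepsilon$. They vanish on the data for $h<H$, and $J=3\varepsilon$. Comparing with zero rewards gives $\omega_H=O(\varepsilon H^dr^H)$.

**Theorem 4.** *For every problem with one action per state and every sufficiently small fixed $\varepsilon$, we have $N_H=r^{-2H}$ up to factors polynomial in $H$. The number $r$ is algebraic and computable.*

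When $r<1$, an eigenvector of $M$ gives $\Phi v=z\Psi v$ with $|z|=r$. This is the identity $\varphi(s_A)=\gamma\varphi(s_B)$ of the two-state example, with a complex number in place of $\gamma$. Every exponentially hard evaluation problem in our model contains it.

Discount factors in $(0,1)$ do not suffice for this statement. With $\varphi(s_A)=-1/2$ and $\varphi(s_B)=1$, every discounted problem is easy, but $N_H$ grows like $4^H$.

**A second action at $s_B$.** We turn to the main construction. A *constraint* is a triple $(f,g,g')$ of linear forms, which we identify with vectors. Consider a sequence $\Delta_1,\dots,\Delta_H$, with $\Delta_{H+1}=0$. It satisfies the constraint at step $h$ *up to $\eta$* if $f(\Delta_h)$ is within $\eta$ of the interval with endpoints $g(\Delta_{h+1})$ and $g'(\Delta_{h+1})$.

For each constraint in a finite list, we add a new *selector* coordinate $e$ and two copies of the two-state example:

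| Feature of $s_A$, which is sampled and moves to $s_B$ | Features of the actions at $s_B$, which is absorbing and never sampled |
|---|---|
| $f$ | $g+e$ and $g'$ |
| $e$ | $0$ |

Let $\mu$ be uniform on all the states $s_A$.

Take two realizable rewards. By the second copy, their selectors differ by at most $\|R-R'\|$. A difference of two maxima lies between the smallest and largest difference of their arguments. So (1), applied to the first copy, shows that $\theta-\theta'$ satisfies the constraint up to $2\|R-R'\|$.

In the other direction, for real numbers $x$ and $x'$, the function $t\mapsto\max\{t+x,x'\}-\max\{t,0\}$ moves continuously from $x'$ to $x$ on $|t|\le|x|+|x'|$. Giving the selector the same value $t$ in both instances can therefore produce any difference in $V^\star(s_B)$ between $x$ and $x'$.

**Lemma 5.** *(i) For realizable $R$ and $R'$, the non-selector part $\Delta$ of $\theta-\theta'$ satisfies all constraints up to $2\|R-R'\|$. In the discounted setting this holds with $(\Delta,\gamma\Delta)$ in place of $(\Delta_h,\Delta_{h+1})$.*

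*(ii) Suppose $\Delta$ satisfies all constraints exactly at steps $h<H$. Then there is a sequence $\theta'$ supported on the selectors, with entries bounded by $|g(\Delta_h)|+|g'(\Delta_h)|$, such that the rewards (1) of $\theta'$ and $\theta'+\Delta$ agree on the data for $h<H$. At step $H$ they differ on the data only by the numbers $f(\Delta_H)$.*

We use two special kinds of constraint. Taking $g=g'$ gives a linear equation. The triple $(0,x,-\ell)$ gives an *implication*, written $x>0\Rightarrow\ell\ge0$, which restricts $\Delta_2,\dots,\Delta_H$. An implication is satisfied exactly if $x=0$, or if $x>0$ and $\ell\ge0$. If it is satisfied up to $\eta$ and $x>\eta$, then $\ell\ge-\eta$. An implied equation is a pair of implications.

**The construction.** A *counter machine* has configurations $u=(1,q,c_1,\dots,c_k)$, where $q$ is a positive integer naming the control state and the counters $c_i$ are nonnegative integers. A rule $\tau$ applies when $q=q_\tau$ and some listed tests of the form $c_i=0$ or $c_i\ge1$ hold. It adds to $u$ an integer vector $b_\tau$ with first entry $0$, and emits an integer *weight* $w_\tau\ge0$.

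We require that some rule applies to every reachable configuration, and that applying a rule gives a configuration. Several rules may apply. The *output* $W(H)$ is the largest total weight of an $H$-step run from the initial configuration $u_0$. The *size* $L$ bounds the numbers of control states, counters and rules, and all $\|b_\tau\|_1$ and $2^{w_\tau}$. Counter machines can simulate Turing machines (Minsky, 1967).

To keep rewards bounded, we first run a clock in parallel with the machine. It has two extra counters, initially $1$ and $0$. At each step it removes one from the first and adds two to the second. If the first is empty, it instead swaps their roles and emits one extra unit of weight. If it has emitted $j$ units after $t$ steps, then $(t+1)/3\le2^j\le t+1$.

The clock changes the size by a constant factor. From now on $L$, $u_t$ and the rules refer to the clocked machine, while $W$ remains the original output. The total weight $w(t)$ of any $t$-step run satisfies
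$$(t+1)/3\le2^{w(t)}\le(t+1)2^{W(t)}.\tag{3}$$
For each $H$, some run has $2^{w(H-1)}\ge H2^{W(H)}/(3L)$.

The idea is to force any undetected error in $J$ to trace out a run of the machine. The error may shrink by a factor $2^{w_\tau}$ at each step, and becomes visible only when the episode ends.

The coordinates are:

- a vector $y=(\alpha,q,c_1,\dots,c_k)$, which holds a scaled configuration;
- a vector $y^+$ of the same length, which holds the next one;
- a flag $x_\tau$ for each rule, and a start flag $x_0$;
- two scalars $o$ and $m$.

With $K=2L^2$, the constraints are:

**(a)** $o_h=x_{0,h+1}$, $\ y^+_h=y_{h+1}$, and $\sum_\tau x_{\tau,h}-\alpha_h=0$.

**(b)** $x_0>0$ implies $y=x_0u_0/\|u_0\|_1$.

**(c)** For each rule, $x_\tau>0$ implies $q=q_\tau\alpha$, the tests of $\tau$ in the form $c_i=0$ or $c_i\ge\alpha$, and $2^{w_\tau}y^+=y+\alpha b_\tau$.

**(d)** $m_h$ lies between $0$ and $-Km_{h+1}$. Every other coordinate of $\Delta_h$ lies between $-Km_{h+1}$ and $Km_{h+1}$.

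Finally, $s_0$ is an unsampled absorbing state with feature $K_0\,o$, where $K_0=\operatorname{poly}(L)$ is chosen below. Dividing all features by a common $\operatorname{poly}(L)$ factor gives $\|\varphi\|_2\le1$. This only rescales $\theta$, so we ignore it.

Let $\varepsilon\le1/3$, and let $C$ denote quantities polynomial in $L$ and $\|u_0\|_1$. There are four properties to check.

- **Coverage.** By (d) and the selector copies, every coordinate vector is the feature of a sampled state. So the feature covariance has smallest eigenvalue at least $1/\operatorname{poly}(L)$.

- **Every discounted problem is easy.** Let $\eta=2\|R-R'\|$. By Lemma 5(i), $m$ is within $\eta$ of the interval between $0$ and $-\gamma Km$. This interval lies on the opposite side of zero from $m$, so $|m|\le\eta$. By (d), every other coordinate is at most $(K+1)\eta$ in absolute value. Hence $\omega_\gamma\ge\varepsilon/C$ for all $\gamma\in(0,1)$.

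- **Every run hides an error.** Take a run $u_0,u_1,\dots$ with $2^{w(H-1)}\ge H2^{W(H)}/(3L)$. For $h=t+2\ge2$, set
$$y_h=2^{-w(t)}u_t/\|u_0\|_1,\qquad m_h=(-1)^h\|y_h\|_1,$$
and set $x_{\tau,h}=\alpha_h$ for the rule applied to $u_t$. Set $o_1=x_{0,2}=1$, and $y_h^+=y_{h+1}$ for all $h\ge1$. All other entries are zero.

  This infinite sequence satisfies (a)–(c) exactly. It satisfies (d) because $\|y_h\|_1\le L(1+L)\|y_{h+1}\|_1$. By (3),
$$\|y_{t+2}\|_1\le L(t+1)2^{-w(t)}\le3L.$$
The choice of run also gives $\|\Delta_H\|_\infty\le K\|y_{H+1}\|_1\le3KL^2\,2^{-W(H)}$.

  Truncate the sequence after step $H$ and apply Lemma 5(ii). In both resulting instances, all Q-values away from $s_0$ are bounded by a polynomial in $L$. Let $K_0$ be four times this bound, and multiply both parameter sequences by $3\varepsilon/K_0$. All rewards (1) now lie in $[-1,1]$, and $J-J'=3\varepsilon$. Therefore
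$$\omega_H\le C\varepsilon\,2^{-W(H)}.$$

- **Every hidden error traces a run.** Let $R,R'$ be realizable with $J-J'>2\varepsilon$. Put $\eta=2\|R-R'\|$ and $\delta=H2^{W(H)}\eta$. By (3), $2^{w(t)}\eta\le\delta$ for every run and every $t<H$. Suppose for a contradiction that $H^2\delta\le\varepsilon/C$ for a sufficiently large $C$.

  All constraints hold up to $\eta$, and $o_1>2\varepsilon/K_0$. By (a), $x_{0,2}\ge\varepsilon/K_0>\eta$, which is already impossible if $H=1$. Let $\sigma=x_{0,2}/\|u_0\|_1$. We choose $C$ so that $\sigma>4L^2H^2\delta$.

  We construct a run $u_0,\dots,u_{H-1}$ for which $E_t=2^{w(t)}y_{t+2}-\sigma u_t$ satisfies
$$|E_t^\alpha|\le(2t+1)\delta,\qquad\|E_t\|_\infty\le L(t+1)^2\delta,\tag{4}$$
where $E_t^\alpha$ is the first entry. For $t=0$ this follows from (b).

  Assume (4) for some $t\le H-2$, and let $h=t+2$. Then $2^{w(t)}\alpha_h\ge\sigma-(2t+1)\delta>(L+1)\delta$, so $\alpha_h>(L+1)\eta$. By (a), some rule has $x_{\tau,h}>\eta$. Its conclusions in (c) therefore hold up to $\eta$.

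  The conditions for $\tau$ to apply are inequalities $\ell\ge0$, where $\ell$ has integer coefficients and $\|\ell\|_1\le L+1$. From $\ell(y_h)\ge-\eta$ and (4),
$$\sigma\,\ell(u_t)\ge-\delta-(L+1)LH^2\delta>-\sigma.$$
Since $\ell(u_t)$ is an integer, it is nonnegative. So $\tau$ applies to $u_t$, and we set $u_{t+1}=u_t+b_\tau$. The update in (c) and the equation for $y^+$ in (a) give
$$\|E_{t+1}-E_t-E_t^\alpha b_\tau\|_\infty\le2\delta.$$
The first entry of $b_\tau$ is zero and $\|b_\tau\|_\infty\le L$, so (4) holds at $t+1$.

  At $t=H-1$ we have $y_{H+1}=0$. Then (4) gives $\sigma\le(2H-1)\delta$, a contradiction. Therefore
$$\omega_H\ge\varepsilon\,2^{-W(H)}/(CH^3).$$

With Lemma 1, these four properties prove our main result.

**Theorem 6.** *From any counter machine with output $W$, one can construct a problem with deterministic dynamics and at most two actions per state such that, for all $\varepsilon\le1/3$, all $\gamma\in(0,1)$ and all $H\ge1$,*
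$$N_\gamma\le\frac C{\varepsilon^2},\qquad\frac{4^{W(H)}}{CH\varepsilon^2}\le N_H\le\frac{CH^7\,4^{W(H)}}{\varepsilon^2}.$$
*The constant $C$ and the construction time are polynomial in $L$ and $\|u_0\|_1$. The number of states, the dimension and the inverse feature coverage are polynomial in $L$. Changing $u_0$ changes only features of unsampled states.*

**Which rates occur, and what can be decided.** A real number is *limit-computable* if it is the limit of a computable sequence of rationals. Such a number need not be computable.

As in Proposition 2, $\omega_H$ is obtained by solving finitely many rational linear programs. By Lemma 1, any growth exponent of $N_H$ is therefore limit-computable. For the same reason, polynomial growth has the form "there is $c$ such that for all $H$, $1/\omega_H\le(H+1)^c$", which is a $\Sigma^0_2$ statement. Four machines give the converse statements and a version for a single horizon.

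For the first two, let $\beta\in[0,1]$ be limit-computable. For some integer $c\ge1$, a counter machine can compute in $O(j^c)$ steps an integer $p_j\in[0,j]$ with $p_j/j\to\beta$. It simulates $j$ steps of a counter program that lists approximations to $\beta$, and uses the last fraction completed.

1. In phase $j$, compute $p_j$ and $j^c$. Then perform $j$ sweeps, each moving the value $j^c$ from one counter to another. Steps in the first $p_j$ sweeps have a fixed integer weight $w$, and all other steps have weight zero. The overhead is an $O(1/j)$ fraction of the phase, and the phase is a vanishing fraction of the elapsed time. So $W(H)=(\beta w+o(1))H$. Every nonnegative limit-computable number has the form $2\beta w$.

2. Let phase $j$ last $\Theta(2^j)$ steps, of which $2^{p_j}$ have weight one and the rest have weight zero. Then $W(H)=H^{\beta+o(1)}$.

3. Use one fixed program that, on input $i$, enumerates the $i$-th recursively enumerable set. It increments a counter at every step of the enumeration. Whenever a new element appears, it empties this counter at weight one per decrement. If the set is finite, $W$ is bounded. Otherwise $W(H)\ge H/3$ infinitely often. Finiteness of the $i$-th set is $\Sigma^0_2$-complete (Soare, 1987).

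4. Given a CNF formula, guess an assignment into the counters and check each clause. If all are satisfied, emit weight one forever, and otherwise emit nothing. Take $H$ to be a sufficiently large polynomial in the length of the formula.

The first two parts of the resulting statement are in the spirit of the classification of entropies by Hochman and Meyerovitch (2010).

**Corollary 7.** *Fix $\varepsilon=1/4$.*

1. *For $\beta\ge0$, some problem has $N_H=2^{(\beta+o(1))H}$ if and only if $\beta$ is limit-computable.*
2. *For $\beta\in(0,1]$, some problem has $N_H=2^{H^{\beta+o(1)}}$ if and only if $\beta$ is limit-computable.*
3. *Deciding whether $N_H$ is polynomially bounded is $\Sigma^0_2$-complete. This holds even for one fixed choice of dynamics, data distribution, dimension and feature covariance.*
4. *Given a problem and $H$ in unary, it is NP-hard to distinguish $N_H\le H^8$ from $N_H\ge2^H$.*

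*Each problem constructed for these statements has $\sup_\gamma N_\gamma<\infty$.*

By part 3, neither the polynomially learnable problems nor the others are recursively enumerable. So every sufficient condition with checkable certificates misses a learnable problem, and every effectively listed family of hard instances misses a hard one. Part 4 covers coverage parameters that depend on $H$: unless P $=$ NP, none that is computable in polynomial time characterizes $N_H$ up to a polynomial.

**Extensions to choosing an action and to unknown dynamics.** Theorem 6 also holds for finding an $\varepsilon$-optimal policy. Give $s_0$ two actions with features $\pm K_0\,o$, both leading to an absorbing state with feature $0$. Estimating one of their values to within $\varepsilon/2$ gives the upper bounds. For the lower bound, shift the $o$-coordinates of $\theta_1$ and $\theta_1'$ by a common amount so that they become opposite. This leaves $R-R'$ unchanged, and the two instances have opposite optimal actions with gap $3\varepsilon$.

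The learner need not be told the dynamics of these instances. The upper-bound arguments use only the deterministic transitions out of sampled states, which the data reveal. They apply to any parameter that fits the estimated rewards.

If transition probabilities are unknown and may depend on the step, policy evaluation is already universal. Replace each two-action $s_B$ by two absorbing states with features $g$ and $g'$, and let $s_A$ move to them with unknown probabilities. In Lemma 5(ii), these probabilities replace the selectors, and $\theta'=0$. For Lemma 5(i), values are at most $H$ in absolute value. So two models whose rewards and probabilities agree on the data to within $\eta$ satisfy the constraints up to $(2H+1)\eta$. In the discounted setting, $H$ is replaced by $1/(1-\gamma)$. Theorem 6 follows with $H^9$ in place of $H^7$, and with $N_\gamma\le C/((1-\gamma)\varepsilon)^2$.

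The discounted dichotomy survives this change, by an argument in the manner of Bewley and Kohlberg (1976). Let the admissible triples $(\gamma,P,R)$ form any semialgebraic set, with rewards and next states conditionally independent. After unbiased rounding of rewards to $\pm2$, a sample has finitely many outcomes. Define $\omega_\gamma$ using the Hellinger distance between sample distributions. Then $N_\gamma=\Theta(\omega_\gamma^{-2})$ as in Lemma 1, since the empirical distribution has Hellinger error $O(n^{-1/2})$. By the Tarski–Seidenberg theorem, $\omega_\gamma$ is semialgebraic. Near $\gamma=1$, such a function is zero or is of the order of a rational power of $1-\gamma$ (Bochnak et al., 1998). So $N_\gamma$ is again infinite or polynomial.

**Final Remark.** The question of Amortila, Jiang and Xie has two answers. For evaluation under fixed dynamics, the two kinds of lower bound are the same: the finite-horizon estimator consists of the Taylor coefficients of a discounted estimator, and exponential hardness is a pole inside the unit disc. For control, the settings differ fundamentally. Discounted impossibility still implies finite-horizon hardness, but no algorithm can determine the finite-horizon behavior from the discounted problems, at real or complex discount factors.

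Two limits of scope should be noted. Step-dependent rewards are essential in our main model: with a single reward function, realizability at the last step makes it linear, and known dynamics then give polynomial sample complexity. Our simulation also relies on exact relations among the features. We do not know whether the growth rate of $N_H$ can be approximated algorithmically after a small random perturbation of them.

## References

P. Amortila, A. Huang, A. Krishnamurthy and N. Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.

P. Amortila, N. Jiang and T. Xie. A variant of the Wang-Foster-Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.

S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 2019.

T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. *Mathematics of Operations Research*, 1976.

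D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics*, 1962.

V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou and J. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science*, 2001.

V. Blondel and J. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters*, 2000.

J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

S. Hanneke and L. Yang. Bandit learnability can be undecidable. *COLT*, 2023.

M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics*, 2010.

Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091, 2024.

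D. Lee and H.-D. Lim. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021, 2026.

X. Li and N. Jiang. Q-MMR: off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

J. Perdomo, A. Krishnamurthy, P. Bartlett and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. *Journal of Machine Learning Research*, 2023.

R. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

R. Wang, D. Foster and S. Kakade. What are the statistical limits of offline RL with linear function approximation? arXiv:2010.11895, 2020.

G. Weisz, P. Amortila and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

K.-T. Wong. The eigenvalue problem $\lambda Tx+Sx$. *Journal of Differential Equations*, 1974.

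A. Zanette. Exponential lower bounds for batch reinforcement learning: batch RL can be exponentially harder than online RL. *ICML*, 2021.
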